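\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\title{Capacity and Strong Converse Exponent of a Class of\\ Diamond Channels with Noisy Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\maketitle

\begin{abstract}
We consider discrete memoryless diamond channels whose relays reach the receiver over orthogonal rate-limited links. Kang and Ulukus found the capacity when there are two relays and one of them observes the input exactly. We allow any number of relays, all of them noisy and with arbitrarily correlated noise, provided that the error-free parts of the observations of any two relays determine the input. For these channels we give single-letter formulas, valid at all link rates, for the capacity and for the exact exponent of the probability of correct decoding above capacity. The converse holds at every block length, and to our knowledge it is the first strong converse even for the Kang--Ulukus channel. The results extend to single-receiver trees of such broadcast channels with block processing at the relays. For two relays with conditionally independent outputs, our condition is also necessary for the capacity formula to hold at all link rates.
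\end{abstract}

\newpage
\section{Problem Statement and the Result}
In the diamond channel of Schein \cite{Schein}, a transmitter reaches a receiver only through parallel relays. We consider the version in which each relay has its own error-free link of limited rate to the receiver. Kang and Ulukus \cite{KU} determined its capacity for two relays of which one is noiseless. Tandon and Ulukus \cite{TU} treated two deterministic relays, and Lee and Chung \cite{LC} extended the theorem of \cite{KU} to trees in which every node has at most one noisy child. In each of these results a broadcast channel has at most one noisy output, and the converse is a weak one. Here we treat a class in which every output may be noisy, and we also determine how fast the probability of correct decoding decays above capacity.

All alphabets are finite, logarithms are natural, and $|s|^+=\max\{s,0\}$. There are $K\ge1$ relays, fed by a memoryless broadcast channel $W(y_1,\dots,y_K|x)$ with marginals $W_k(y_k|x)$. The link rates are $\bR=(R_1,\dots,R_K)$, with $R_k\ge 0$ and sum $R_\Sigma$. A code of length $n$ consists of maps
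\begin{align}
f&:\{1,\dots,M\}\to\cX^n\\
g_k&:\cY_k^n\to\{1,\dots,|g_k|\},\qquad |g_k|\le e^{nR_k},\qquad k=1,\dots,K\\
\varphi&:\textstyle\prod_k\{1,\dots,|g_k|\}\to\{1,\dots,M\}
\end{align}
used by the transmitter, the relays and the receiver.\footnote{In \cite{KU} the map of the noiseless relay is written as a function of the message but used as a function of $X^n$. We follow the second reading.} Let $P_c$ be the probability that a uniform message is decoded correctly, and let $P^*(n,R,\bR)$ be the supremum of $P_c$ over codes with $M\ge e^{nR}$. The capacity is the supremum of the rates $R$ for which $P^*(n,R,\bR)\to1$.

Join two inputs by an edge if some output of $W_k$ has positive probability under both, and let $t_k(x)$ be the connected component of $x$. Then $T_k=t_k(X)$ is almost surely a function of $Y_k$. It is the common part of $X$ and $Y_k$ in the sense of G\'acs and K\"orner \cite{GK} for an input of full support. We call $W$ \emph{complementary} if
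\begin{equation}
x\mapsto(t_j(x),t_k(x))\ \text{ is one-to-one for all } j\ne k. \label{comp}
\end{equation}
The channel of \cite{KU} is the case $K=2$, $Y_2=X$. Condition (\ref{comp}) involves only the marginals $W_k$, and it does not require any relay to be noiseless or deterministic.

Our formulas are built from the following quantities. Let $V(y|x)$ be a channel, let $a,b\ge0$, and let $Q$ be any distribution of $(U,X,Y,Z)$, where $U$ and $Z$ have finite alphabets. Define $B(Q)=\min\{B_0,B_1,B_2,B_3\}$, where
\begin{align}
B_0&=H(X)\\
B_1&=I(U;Y)+H(X|U)\\
B_2&=b+I(U;Y)+I(X;Z|U)=B_1+b-H(X|U,Z)\\
B_3&=a+b+I(X;Z|U)-I(Y;Z|U).
\end{align}
Put $\bar Q(u,x,y,z)=Q(u,x)V(y|x)Q(z|u,y)$, with undefined conditional distributions chosen arbitrarily, and
\begin{equation}
\Delta(Q)=D(Q\|\bar Q)=D(Q_{Y|UX}\|V|Q_{UX})+I(X;Z|U,Y).
\end{equation}
Since $B_3=a+b+I(X;Z|U,Y)-I(Y;Z|U,X)$, we always have
\begin{equation}
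B(Q)\le\min\{H(X),\ a+b+\Delta(Q)\}. \label{crude}
\end{equation}
The condition $\Delta(Q)=0$ is the factorization required in \cite{KU}. Under it,
\begin{equation}
B_1=H(X)-I(U;X|Y)\le B_0,\qquad B_3=a+b-I(Y;Z|U,X). \label{markov}
\end{equation}
Let
\begin{equation}
C_V(a,b)=\max_{Q:\,\Delta(Q)=0}B(Q),\qquad
E_V(R,a,b)=\min_Q\big\{\Delta(Q)+|R-B(Q)|^+\big\} \label{CE}
\end{equation}
and
\begin{equation}
\sC_W(\bR)=\min_k C_{W_k}(R_k,R_\Sigma-R_k),\qquad
\sE_W(R,\bR)=\max_k E_{W_k}(R,R_k,R_\Sigma-R_k).
\end{equation}
Both functions are $1$-Lipschitz in each rate. In the link rates, $\sC_W$ is nondecreasing and $\sE_W$ is nonincreasing, while $\sE_W$ is nondecreasing in $R$. Finally, let $\kappa_W=6(1+\ln\mu)$, where $\mu$ is the largest of $|\cX|,|\cY_1|,\dots,|\cY_K|$.

\begin{Theo}\label{main}
Let $W$ be complementary, and let $R,R_1,\dots,R_K\ge0$.
\begin{enumerate}
\item[(a)] The capacity is $\sC_W(\bR)$.
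\item[(b)] $P^*(n,R,\bR)\le e^{-n\sE_W(R,\bR)}$ for every $n$, and
\begin{equation}
\lim_{n\to\infty}-\frac1n\ln P^*(n,R,\bR)=\sE_W(R,\bR).
\end{equation}
This exponent is positive exactly when $R>\sC_W(\bR)$.
\item[(c)] Every code satisfies
\begin{equation}
\ln M\le n\sC_W(\bR)+\kappa_W\sqrt{n\ln(1/P_c)}+\ln(1/P_c).
\end{equation}
\end{enumerate}
The upper bounds on the capacity, on $P^*$ and on $M$ hold for every $W$. The extrema in (\ref{CE}) are attained with
\begin{align}
|\mathcal U|&\le|\cX|+2, & |\mathcal Z|&\le|\cY| &&\text{for } C_V \label{card1}\\
|\mathcal U|&\le|\cX||\cY|+4, & |\mathcal Z|&\le|\cX||\cY| &&\text{for } E_V. \label{card2}
\end{align}
\end{Theo}

The number $C_V(a,b)$ is the capacity of the Kang--Ulukus channel with noisy branch $V$ (see Section \ref{remarks}). Part (a) therefore says that the capacity is the smallest of $K$ such capacities, each obtained by keeping one relay and merging the others into a noiseless relay.

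The theorem extends to several hops. Consider a finite tree whose root is the transmitter. Each internal node $v$ feeds its children through its own memoryless broadcast channel $W_v$, and these channels act independently. An internal node other than the root maps its $n$ received symbols to $n$ input symbols. A leaf $v$ maps its received block to an index with at most $e^{nR_v}$ values, and a single receiver collects all the indices. At a leaf put $\sC_v=R_v$ and $\sE_v(R)=|R-R_v|^+$. At an internal node with children $1,\dots,K$ put
\begin{equation}
\sC_v=\sC_{W_v}(\sC_1,\dots,\sC_K),\qquad
\sE_v(R)=\inf_{\br\ge0}\Big\{\sE_{W_v}(R,\br)+\sum_j\sE_j(r_j)\Big\}. \label{rec}
\end{equation}

\begin{Theo}\label{tree}
If every $W_v$ is complementary, then (a), (b) and (c) of Theorem \ref{main} hold for the tree, with $\sC_W$, $\sE_W$ and $\kappa_W$ replaced by $\sC_{\rm root}$, $\sE_{\rm root}$ and the sum of $\kappa_{W_v}$ over the internal nodes.
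\end{Theo}

For two relays with independent noise, condition (\ref{comp}) cannot be weakened.

\begin{Theo}\label{nec}
Let $K=2$ and $W(y_1,y_2|x)=W_1(y_1|x)W_2(y_2|x)$. The capacity equals $\sC_W(R_1,R_2)$ for all $R_1,R_2\ge0$ if and only if $W$ is complementary.
\end{Theo}

\section{The Achievability}
One relay will decode part of the message and compress the rest of its observation, and every other relay $j$ will send a hash of $T_j^n$. This scheme is subject to one extra rate constraint for each hashing relay. We first analyze the scheme, and then show that the compressing relay can be chosen so that the extra constraints cost nothing. Throughout this section $W$ is complementary.

\begin{Lem}\label{code}
Fix $k$ and let $V=W_k$, $a=R_k$, $b=R_\Sigma-R_k$. Let $\Delta(Q)<\infty$, and suppose that
\begin{equation}
r<B(Q),\qquad r<B_3-R_j+H(T_j)\quad\text{for all } j\ne k. \label{hyp}
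\end{equation}
Then $\liminf\frac1n\ln P^*(n,r,\bR)\ge-\Delta(Q)$. If $\Delta(Q)=0$, then $P^*(n,r,\bR)\to1$.
\end{Lem}

\emph{Proof.} For $r\le0$ a single message suffices, so let $r>0$. Since $\Delta(Q)<\infty$, under $Q$ the variable $T_k$ is a function of $X$ and also a function of $Y$. Replacing $U$ by $(U,T_k)$ therefore preserves $\Delta$, $H(X|U)-H(Y|U)$ and $H(X|U,Z)-H(Y|U,Z)$, and does not increase $H(X|U,Z)$. Hence it preserves (\ref{hyp}), and we may assume that $T_k$ is a function of $U$.

Choose $\gamma>0$ so that (\ref{hyp}) holds for $r+2\gamma$. Let
\begin{equation}
r_0=\min\{r,|I(U;Y)-\gamma|^+\},\qquad r_1=r-r_0,\qquad M_i=\lceil e^{nr_i}\rceil.
\end{equation}
Then
\begin{align}
M_0=1\quad&\text{or}\quad r_0\le I(U;Y)-\gamma \label{split0}\\
M_1=1\quad&\text{or}\quad r_1\le\min\{H(X|U),\ b+I(X;Z|U)\}-\gamma. \label{split1}
\end{align}
A sequence is \emph{typical} if each of its empirical frequencies is within a factor $1\pm\epsilon$ of the corresponding probability under $Q$. We use the standard estimates for the probabilities and the numbers of typical sequences \cite[Sections 2.4, 2.5]{EK}. One constant $\delta>0$, which tends to $0$ with $\epsilon$, bounds the slack in all of these estimates below. Take $\epsilon$ so small that $\delta<\gamma/2$, and put
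\begin{equation}
\Gamma=e^{n(I(Y;Z|U)+\delta)},\qquad N=\lceil n\Gamma\rceil.
\end{equation}
Then $Q^n(z^n|u^n,y^n)\le\Gamma Q^n(z^n|u^n)$ for typical $(u^n,y^n,z^n)$.

\emph{Random codebook generation}: Draw $M_0$ independent cloud centers $u^n(m_0)$ from $Q_U^n$. For each of them draw, independently, $M_1$ codewords $x^n(m_0,m_1)$ from $Q^n_{X|U}$, $N$ words $z^n(m_0,l)$ from $Q^n_{Z|U}$, and $N$ numbers $\xi(m_0,l)$ uniform on $[0,1]$. For every relay $j$, including $k$, draw an independent uniformly random function $\beta_j$ with $\lfloor e^{nR_j}\rfloor$ possible values. Two distinct arguments of $\beta_j$ collide with probability at most $2e^{-nR_j}$.

\emph{Encoding at the transmitter}: The message $(m_0,m_1)$ is sent as $x^n(m_0,m_1)$.

\emph{Processing at relay $k$}: On receiving $y^n$, the relay looks for a unique $m_0$ such that $(u^n(m_0),y^n)$ is typical, and takes $m_0=1$ if this fails. It then compresses by rejection sampling, as in \cite{HJMR}. It picks the least $l$ such that
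\begin{equation}
\xi(m_0,l)\,\Gamma\,Q^n(z^n(m_0,l)|u^n(m_0))\le Q^n(z^n(m_0,l)|u^n(m_0),y^n), \label{accept}
\end{equation}
or $l=1$ if there is none. It sends $\beta_k(m_0,l)$.

\emph{Processing at the other relays}: Relay $j\ne k$ computes $T_j^n$ and sends $\beta_j(T_j^n)$.

\emph{Decoding}: A triple $(m_0,m_1,l)$ \emph{passes} if $(u^n(m_0),x^n(m_0,m_1),z^n(m_0,l))$ is typical and the values $\beta_k(m_0,l)$ and $\beta_j(t_j(x^n(m_0,m_1)))$, $j\ne k$, equal the received indices. Here $t_j$ acts letter by letter. If exactly one message occurs among the passing triples, the receiver outputs it.

\emph{Probability of correct decoding}: Suppose that $(1,1)$ is sent; the bounds below are the same for every message. Let $l^*$ be the index that (\ref{accept}) selects in cloud $1$, and let $\mathcal A$ be the event that $(u^n(1),x^n(1,1),Y_k^n,z^n(1,l^*))$ is typical.

Given $(u^n,x^n,y^n)$, the trials in (\ref{accept}) are independent, and each succeeds with probability at most $1/\Gamma$. If $(u^n,y^n,z^n)$ is typical, a given trial draws and accepts $z^n$ with probability exactly $Q^n(z^n|u^n,y^n)/\Gamma$. So $z^n$ is selected with probability at least
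\begin{equation}
\sum_{l=1}^N(1-1/\Gamma)^{l-1}\,\frac{Q^n(z^n|u^n,y^n)}{\Gamma}\ge(1-e^{-n})\,Q^n(z^n|u^n,y^n).
\end{equation}
Summing over the set $\mathcal T$ of typical quadruples gives
\begin{equation}
\Pr(\mathcal A)\ge(1-e^{-n})\,\bar Q^n(\mathcal T)\ge(1-e^{-n})\,e^{-n(\Delta(Q)+\delta)}\,Q^n(\mathcal T). \label{PA}
\end{equation}
Here $Q^n(\mathcal T)\to1$. If $\Delta(Q)=0$, then $\bar Q=Q$ and $\Pr(\mathcal A)\to1$.

Now condition on $u^n(1)$, $x^n(1,1)$, all channel outputs, and all $z^n(1,l)$ and $\xi(1,l)$, at values for which $\mathcal A$ holds. The other codewords of cloud $1$ are still independent draws from $Q^n_{X|U}$. The other clouds and the hash functions keep their original distribution.

Let $\cE_1$ be the event that another cloud center is typical with $Y_k^n$. Let $\cE_2$ be the event that another message has the codeword $x^n(1,1)$. Outside $\cE_1$, relay $k$ sends $\beta_k(1,l^*)$ and the triple $(1,1,l^*)$ passes. In the remaining events we take $\beta_k(1,l^*)$ as the index of relay $k$. For a codeword $x^n(m_0,m_1)\ne x^n(1,1)$, let
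\begin{equation}
\mathcal S=\{j\ne k:\ t_j(x^n(m_0,m_1))=t_j(x^n(1,1))\}.
\end{equation}
By (\ref{comp}), $|\mathcal S|\le1$. If $m_0=1$, the two codewords have the same image under $t_k$, so $\mathcal S$ is empty. Thus an error outside $\cE_1\cup\cE_2$ requires a passing triple, with such a codeword, of one of the following kinds:
\begin{align*}
\cE_3&:\ (m_0,l)=(1,l^*) \text{ and } \mathcal S=\emptyset\\
\cE_4&:\ (m_0,l)\ne(1,l^*) \text{ and } \mathcal S=\emptyset\\
\cE_{5,j}&:\ m_0\ne1 \text{ and } \mathcal S=\{j\}.
\end{align*}
We need two estimates.
\begin{itemize}
\item For any fixed $(u^n,z^n)$, a draw from $Q^n_{X|U}(\cdot|u^n)$ is typical with this pair with probability at most $e^{-n(I(X;Z|U)-\delta)}$.
\item In a cloud $m_0\ne1$, each typical value of $(u^n,x^n,z^n)$ has probability of exponent $H(U,X,Z)+I(X;Z|U)$. The number of these values with a prescribed $t_j(x^n)$ has exponent at most $H(U,X,Z)-H(T_j)$. So a triple is typical and has $j\in\mathcal S$ with probability at most $e^{-n(I(X;Z|U)+H(T_j)-\delta)}$.
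\end{itemize}
The union bound now gives, for the conditional probabilities,
\begin{align}
\Pr(\cE_1)&\le(M_0-1)e^{-n(I(U;Y)-\delta)}\\
\Pr(\cE_2)&\le(M_1-1)e^{-n(H(X|U)-\delta)}+M_0M_1e^{-n(H(X)-\delta)}\\
\Pr(\cE_3)&\le2^K(M_1-1)e^{-n(I(X;Z|U)+b-\delta)}\\
\Pr(\cE_4)&\le2^KM_0M_1Ne^{-n(I(X;Z|U)+a+b-\delta)}\\
\Pr(\cE_{5,j})&\le2^KM_0M_1Ne^{-n(I(X;Z|U)+H(T_j)+a+b-R_j-\delta)}.
\end{align}
We have $M_0M_1\le4e^{nr}$ and $N\le2n\Gamma$. By (\ref{split0}), (\ref{split1}) and the choice of $\gamma$, all of these bounds tend to $0$. The average of $P_c$ over the ensemble is therefore at least $(1-o(1))\Pr(\mathcal A)$, and some deterministic code does as well. Since $\delta$ is arbitrarily small, (\ref{PA}) proves the lemma.\done

The next lemma disposes of the second condition in (\ref{hyp}). We write $H_p$ for entropy when $X$ has distribution $p$.

\begin{Lem}\label{choice}
Let $\rho\le R_\Sigma$, and let $p_1,\dots,p_K$ satisfy $H_{p_k}(X)\ge\rho$. Then at least one of the following holds.
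\begin{enumerate}
\item[(i)] $P^*(n,r,\bR)\to1$ for every $r<\rho$.
\item[(ii)] There is a $k$ such that $H_{p_k}(T_j)>R_j$ for all $j\ne k$.
\end{enumerate}
\end{Lem}

\emph{Proof.} Apply Lemma \ref{code} with $k=1$, $Q_{XY}=pW_1$, $U=T_1$ and constant $Z$. It shows that $P^*(n,r,\bR)\to1$ whenever
\begin{equation}
r<\min\Big\{H_p(X),\ R_\Sigma,\ \min_l\big(R_\Sigma-R_l+H_p(T_l)\big)\Big\}. \label{det}
\end{equation}
The set $\mathcal P=\{p:H_p(X)\ge\rho\}$ is nonempty and convex. Consider its closed subsets $\mathcal P_j=\{p\in\mathcal P:H_p(T_j)\le R_j\}$.

If some $p\in\mathcal P$ lies in no $\mathcal P_j$, then the right side of (\ref{det}) is at least $\rho$, and (i) holds.

Suppose that some $p$ lies in two of these sets. Then for every $l$ there is an $i\ne l$ with $p\in\mathcal P_i$, and by (\ref{comp})
\begin{equation}
R_\Sigma-R_l+H_p(T_l)\ge H_p(T_i)+H_p(T_l)\ge H_p(X)\ge\rho.
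\end{equation}
Again (i) holds.

Otherwise the sets $\mathcal P_j$ are disjoint and cover $\mathcal P$. Since $\mathcal P$ is connected, one of them, say $\mathcal P_k$, equals $\mathcal P$ and the others are empty. As $p_k\in\mathcal P$, (ii) holds.\done

\emph{The capacity}: Let $Q_k$ attain $C_{W_k}(R_k,R_\Sigma-R_k)$, let $p_k$ be its $X$-marginal, and let $\rho=\sC_W(\bR)$. By (\ref{crude}), Lemma \ref{choice} applies. In case (i) we are done. In case (ii), the second condition in (\ref{hyp}) follows from the first for $Q=Q_k$. Lemma \ref{code} then achieves every rate below $B(Q_k)$, and $B(Q_k)\ge\rho$.

\emph{The exponent}: Adding messages that are never decoded, as in \cite{DK}, shows that
\begin{equation}
P^*(n,R,\bR)\ge\tfrac12e^{-n|R-r|^+}P^*(n,r,\bR) \label{pad}
\end{equation}
for $R\ge0$ and all real $r$. Now let $Q_k$ attain $E_{W_k}(R,R_k,R_\Sigma-R_k)$, with $X$-marginal $p_k$, and let $\rho=R-\sE_W(R,\bR)$. Then $\rho\le B(Q_k)-\Delta(Q_k)$, so by (\ref{crude}) Lemma \ref{choice} applies again. In case (i), let $r$ increase to $\rho$ in (\ref{pad}). In case (ii), use Lemma \ref{code} and let $r$ increase to $B(Q_k)$. In both cases
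\begin{equation}
\limsup_{n\to\infty}-\frac1n\ln P^*(n,R,\bR)\le\sE_W(R,\bR).
\end{equation}

\emph{Trees}: Let $P_v^*(n,R)$ be the optimal probability of correct decoding in the subtree of $v$, with $v$ as the transmitter. At an internal node, take a diamond code for $W_v$ with link rates $\br$. For each child $j$, take a code for its subtree with $M_j'\ge e^{nr_j}$ messages. Child $j$ adds a shift modulo $M'_j$ to its index and sends the sum through its subtree. The receiver decodes each subtree, removes the shifts, and applies the diamond decoder. With independent uniform shifts, the messages entering the subtrees are independent, uniform, and independent of the first hop. Fixing the best shifts gives
\begin{equation}
P_v^*(n,R)\ge P^*(n,R,\br)\prod_jP_j^*(n,r_j). \label{concat}
\end{equation}
A leaf is a bare link, with capacity $R_v$ and exponent $|R-R_v|^+$. By induction, (\ref{concat}) achieves the exponent $\sE_v(R)$. If $R<\sC_v$, continuity lets us choose $r_j<\sC_j$ (or $r_j=0$ when $\sC_j=0$) with $R<\sC_{W_v}(\br)$. Every factor in (\ref{concat}) then tends to $1$.

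\section{The Converse}
In this section $W$ is arbitrary. We use the auxiliary variables of \cite{KU} after a change of measure in the manner of \cite{GE,TyW,TaW}. The changed channel is no longer memoryless, so we first single-letterize an arbitrary distribution.

\begin{Lem}\label{single}
Let $(X^n,Y^n,G)$ have any distribution $\tilde P$ on finite sets, and let $V$ be a channel from $\cX$ to $\cY$. Let $U_i=(Y^{i-1},X_{i+1}^n)$, let $J$ be uniform on $\{1,\dots,n\}$ and independent of the rest, and let $Q$ be the distribution of $(U,X,Y,Z)=((J,U_J),X_J,Y_J,G)$. Then
\begin{align}
H(X^n)&\le n\min\{B_0,B_1\} \label{s1}\\
H(X^n|G)&\ge nH(X|U,Z) \label{s2}\\
I(Y^n;G)-I(X^n;G)&=n[I(Y;Z|U)-I(X;Z|U)] \label{s3}\\
n\Delta(Q)&\le D(\tilde P_{Y^n|X^n}\|V^n|\tilde P_{X^n})+I(X^n;G|Y^n). \label{s4}
\end{align}
\end{Lem}

\emph{Proof.} We have $H(Y^{i-1},X_i^n)-H(Y^i,X_{i+1}^n)=H(X_i|U_i)-H(Y_i|U_i)$. Summing over $i$, with and without conditioning on $G$, gives the following form of the Csisz\'ar sum identity \cite{CK78}:
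\begin{align}
H(X^n)-H(Y^n)&=n[H(X|U)-H(Y|U)] \label{t1}\\
H(X^n|G)-H(Y^n|G)&=n[H(X|U,Z)-H(Y|U,Z)]. \label{t2}
\end{align}
Their difference is (\ref{s3}). Inequality (\ref{s1}) follows from $H(X^n)\le nH(X)$, $H(Y^n)\le nH(Y)$ and (\ref{t1}). For (\ref{s2}), write $H(X^n|G)=\sum_iH(X_i|X_{i+1}^n,G)$ and condition further on $Y^{i-1}$.

For (\ref{s4}) we may assume that $\nu=-\mathbb E\ln V(Y|X)$ is finite. The right side of (\ref{s4}) equals
\begin{align}
n\nu-H(Y^n|X^n)&+H(X^n|Y^n)-H(X^n|Y^n,G)\nonumber\\
&\overset{1}{=}n[\nu+H(X|U)-H(Y|U)]-H(X^n|Y^n,G)\nonumber\\
&\overset{2}{\ge}n[\nu+H(X|U)-H(Y|U)-H(X|U,Y,Z)]\nonumber\\
&=n[\nu-H(Y|U,X)+I(X;Z|U,Y)]=n\Delta(Q),
\end{align}
where
\begin{enumerate}
\item $H(X^n|Y^n)-H(Y^n|X^n)=H(X^n)-H(Y^n)$, and (\ref{t1}) applies.
\item $H(X^n|Y^n,G)=\sum_iH(X_i|X_{i+1}^n,Y^n,G)\le\sum_iH(X_i|U_i,Y_i,G)$.\done
\end{enumerate}

Fix $n$, and let $F:[0,\infty)\to[0,\infty)$ be nondecreasing and $1$-Lipschitz. Call a channel $\Lambda$ between finite sets \emph{$F$-limited} if every joint distribution $\tilde P$ of an input $A$ and an output $O$ satisfies
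\begin{equation}
D(\tilde P_{O|A}\|\Lambda|\tilde P_A)\ge nF\big(I(A;O)/n\big), \label{lim}
\end{equation}
with $I(A;O)$ computed under $\tilde P$. We note three properties.
\begin{enumerate}
\item[(L1)] A channel with at most $e^{nR_j}$ outputs is $F$-limited for $F(r)=|r-R_j|^+$, because the right side of (\ref{lim}) is then $0$.
\item[(L2)] An $F$-limited channel stays $F$-limited when it is preceded by a deterministic map $A'\mapsto A$. Indeed, passing from $A$ to $A'$ adds $I(A';O|A)$ both to the divergence and to the mutual information, and $F$ is $1$-Lipschitz.
\item[(L3)] If the channel from the message $A$ to the receiver is $F$-limited, then $\ln(1/P_c)\ge nF(\frac1n\ln M)$. To see this, let $P$ be the true distribution of $(A,O)$, assume $P_c>0$, and let $\tilde P$ be $P$ conditioned on correct decoding. Under $\tilde P$ we have $I(A;O)=H(A)\le\ln M$, so
\begin{align*}
\ln(1/P_c)=D(\tilde P\|P)&=\ln M-H(A)+D(\tilde P_{O|A}\|\Lambda|\tilde P_A)\\
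&\ge\ln M-H(A)+nF(H(A)/n)\ge nF(\tfrac1n\ln M).
\end{align*}
\end{enumerate}

\begin{Lem}\label{hop}
Let $W^n$ be followed by independent channels $\Lambda_j$ from $Y_j^n$ to $O_j$, where $\Lambda_j$ is $F_j$-limited. Then the channel $\Lambda$ from $X^n$ to $O=(O_1,\dots,O_K)$ is $F$-limited for
\begin{equation}
F(R)=\inf_{\br\ge0}\Big\{\sE_W(R,\br)+\sum_jF_j(r_j)\Big\}. \label{F}
\end{equation}
\end{Lem}

\emph{Proof.} The function $F$ is nonnegative, nondecreasing and $1$-Lipschitz, as $\sE_W$ is in $R$. Let $\tilde P_{X^nO}$ have finite divergence $D$ in (\ref{lim}). Adjoin $\bY=(Y_1^n,\dots,Y_K^n)$, using its conditional distribution given $(X^n,O)$ under the true channels. This leaves the divergence unchanged. All information quantities below refer to the extended $\tilde P$. By the chain rule,
\begin{equation}
D=D_0+\Theta+\sum_jD_j, \label{chain}
\end{equation}
where $D_0=D(\tilde P_{\bY|X^n}\|W^n|\tilde P_{X^n})$, $D_j=D(\tilde P_{O_j|Y_j^n}\|\Lambda_j|\tilde P_{Y_j^n})$ and
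\begin{equation}
\Theta=\sum_jH(O_j|Y_j^n)-H(O|X^n,\bY).
\end{equation}
Put $r_j=I(Y_j^n;O_j)/n$. By hypothesis, $D_j\ge nF_j(r_j)$.

Fix $k$. Write $Y^n=Y_k^n$, $G=O_k$, $O'=(O_j)_{j\ne k}$, $a=r_k$ and $b=\sum_{j\ne k}r_j$. Let $Q$ be given by Lemma \ref{single} with $V=W_k$, and let
\begin{equation}
\eta=\sum_{j\ne k}H(O_j|Y_j^n)-H(O'|X^n,\bY,G)\ge0.
\end{equation}
We have
\begin{align}
D_0+\Theta&=D_0+H(G|Y^n)-H(G|X^n,\bY)+\eta\nonumber\\
&\ge D_0+I(X^n;G|Y^n)+\eta\nonumber\\
&\overset{1}{\ge}n\Delta(Q)+\eta \label{cost}
\end{align}
and
\begin{align}
I(X^n;O)&=I(X^n;G)+I(X^n;O'|G)\nonumber\\
&\le I(X^n;G)+\sum_{j\ne k}H(O_j)-H(O'|X^n,\bY,G)\nonumber\\
&=I(X^n;G)+nb+\eta\nonumber\\
&\overset{2}{\le}n\min\{B_2,B_3\}+\eta,
\end{align}
where
\begin{enumerate}
\item $D_0\ge D(\tilde P_{Y^n|X^n}\|W_k^n|\tilde P_{X^n})$ by data processing, and (\ref{s4}) applies.
\item By (\ref{s1}) and (\ref{s2}), $I(X^n;G)\le n(B_2-b)$. By (\ref{s3}) and $I(Y^n;G)=na$, we have $I(X^n;G)=n(B_3-b)$.
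\end{enumerate}
Also $I(X^n;O)\le H(X^n)\le n\min\{B_0,B_1\}$. With $R=I(X^n;O)/n$, it follows that $\eta\ge n|R-B(Q)|^+$. So (\ref{cost}) gives $D_0+\Theta\ge nE_{W_k}(R,a,b)$. This holds for every $k$ with the same $\br$, and hence $D_0+\Theta\ge n\sE_W(R,\br)$. Now (\ref{chain}) gives $D\ge nF(R)$.\done

For the diamond channel take $\Lambda_j=g_j$ and $F_j(r)=|r-R_j|^+$. Since $\sE_W$ is nonincreasing and $1$-Lipschitz in each link rate, (\ref{F}) equals $\sE_W(R,\bR)$. Properties (L1)--(L3) then give
\begin{equation}
\ln(1/P_c)\ge n\,\sE_W(\tfrac1n\ln M,\bR), \label{nonasym}
\end{equation}
which is the upper bound in Theorem \ref{main}(b). In a tree, (L1), Lemma \ref{hop} and (L2) show by induction that the channel from the observation of $v$ to the indices sent from its subtree is $\sE_v$-limited. At the root the observation is the message, so (L3) gives (\ref{nonasym}) with $\sE_{\rm root}$.

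It remains to compare the exponent with the capacity formula.

\begin{Lem}\label{quad}
$R\le\sC_W(\bR)+\kappa_W\sqrt{\sE_W(R,\bR)}+\sE_W(R,\bR)$.
\end{Lem}

\emph{Proof.} We use a continuity bound of the kind proved in \cite{LKAT}, and include a short proof. If $A$ takes at most $\mu$ values and $p,q$ are distributions of $(A,S)$, then
\begin{equation}
|H_p(A|S)-H_q(A|S)|\le2(1+\ln\mu)\sqrt{D(p\|q)}. \label{hell}
\end{equation}
For a vector $w$ with positive entries put $\pi(\alpha|s)=w_{\alpha s}^2/\sum_{\alpha'}w_{\alpha's}^2$ and $\Phi(w)=-\sum_{\alpha,s}w_{\alpha s}^2\ln\pi(\alpha|s)$. Then $\partial\Phi/\partial w_{\alpha s}=-2w_{\alpha s}\ln\pi(\alpha|s)$. Since $\ln^2$ is concave on $[e,\infty)$,
\begin{equation}
\sum_\alpha\pi(\alpha|s)\ln^2\pi(\alpha|s)\le\sum_\alpha\pi(\alpha|s)\ln^2\frac{e}{\pi(\alpha|s)}\le(1+\ln\mu)^2.
\end{equation}
So $\Phi$, extended by continuity, is $2(1+\ln\mu)$-Lipschitz on the nonnegative part of the Euclidean unit ball. Moreover $\Phi(\sqrt p)=H_p(A|S)$ and $\|\sqrt p-\sqrt q\|_2^2\le-2\ln\sum\sqrt{pq}\le D(p\|q)$. This proves (\ref{hell}).

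Let $k$ attain the minimum in $\sC_W(\bR)$, and let $Q$ attain $E_{W_k}(R,R_k,R_\Sigma-R_k)$. The distributions $Q$ and $\bar Q$ have the same $(U,X)$-marginal. Apart from terms fixed by that marginal, each $B_i$ contains at most three entropies of $X$ or of $Y$, conditional or not. As $\Delta(\bar Q)=0$, (\ref{hell}) gives
\begin{equation}
B(Q)\le B(\bar Q)+\kappa_W\sqrt{\Delta(Q)}\le\sC_W(\bR)+\kappa_W\sqrt{\Delta(Q)}.
\end{equation}
Both $\Delta(Q)$ and $R-B(Q)$ are at most $\sE_W(R,\bR)$, and the lemma follows.\done

Lemma \ref{quad} and (\ref{nonasym}) prove (c) and the converse in (a). The lemma also shows that the exponent is positive for $R>\sC_W(\bR)$. For $R\le\sC_W(\bR)$ it is $0$ by (\ref{CE}).

For trees, let $\kappa_v$ be the sum of the constants of the internal nodes in the subtree of $v$. We claim that $R\le\sC_v+\kappa_v\sqrt{\sE_v(R)}+\sE_v(R)$. This is clear at a leaf. At an internal node, fix $\br$ and let $d$ be the quantity in braces in (\ref{rec}). Lemma \ref{quad} and the induction hypothesis give
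\begin{align}
R&\le\sC_v+\sum_j|r_j-\sC_j|^++\kappa_{W_v}\sqrt d+\sE_{W_v}(R,\br)\nonumber\\
&\le\sC_v+\kappa_v\sqrt d+d.
\end{align}
Taking the infimum over $\br$ proves the claim. The choice $r_j=\sC_j$ shows that $\sE_v(R)=0$ for $R\le\sC_v$. This completes the converse for Theorem \ref{tree}.

\emph{Cardinality bounds}: This argument uses only the definitions. Let $\Delta(Q)<\infty$. For each $u$, the weights $Q(z|u)$ lie in the polytope of vectors $\lambda\ge0$ with $\sum_z\lambda_zQ_{XY|uz}=Q_{XY|u}$. A vertex of this polytope has at most $|\cX||\cY|$ nonzero entries. If $\Delta(Q)=0$, it has at most $|\cY|$, because then $Q_{XY|uz}=Q_{Y|uz}Q_{X|Y,u}$. Write $Q(\cdot|u)$ as a mixture of vertices, and append the label of the vertex to $U$. The conditional distributions of $(X,Y)$ given $U$ and given $(U,Z)$ do not change, so neither do $\Delta$ and the $B_i$. Relabeling $Z$ for each value of the new $U$ gives the bounds on $|\mathcal Z|$.

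Next fix $Q_{XYZ|U}$ and vary $Q_U$ with $Q_{XY}$ fixed. Then $\Delta+|R-B|^+$ is the maximum of five affine functions of $Q_U$. Fix the four differences between the first function and the others, and minimize the first. This linear program has at most $|\cX||\cY|+4$ equality constraints, and so it has an optimum with at most that many nonzero entries. If $\Delta(Q)=0$, it suffices to fix $Q_X$, $B_2-B_1$ and $B_3-B_1$ and to maximize $B_1$, which gives $|\cX|+2$. This proves (\ref{card1}) and (\ref{card2}). The extrema are attained because $B$ is continuous and $\Delta$ is lower semicontinuous. Theorems \ref{main} and \ref{tree} are now proved.

\emph{Proof of Theorem \ref{nec}}: One direction is Theorem \ref{main}. For the other, assume that the capacity is $\sC_W$ at all link rates, and let $L=\ln|\cX|$.

By (\ref{markov}), $C_V(a,b)=L$ if and only if some $Q$ with $\Delta(Q)=0$ satisfies
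\begin{equation}
X\text{ is uniform},\quad I(U;X|Y)=0,\quad H(X|U,Z)\le b,\quad I(Y;Z|U,X)\le a+b-L. \label{top}
\end{equation}
Constant $U$ and $Z$ show that $\sC_W(L,L)=L$. Among the pairs with $\sC_W(R_1,R_2)=L$, choose one with the least sum $s$. By (\ref{crude}), $s\ge L$. We first show that $s=L$.

At this pair there are codes with $\frac1n\ln M\to L$ and $P_c\to1$. Let $G_k=(g_k(Y_k^n),T_k^n)$, and work under the true distribution. By Fano's inequality, $H(X^n)=nL-o(n)$ and $H(X^n|g_1,g_2)=o(n)$. Pass to a subsequence along which
\begin{equation}
\tfrac1nH(X^n|G_k)\to h_k,\qquad \tfrac1nH(G_k|X^n)=\tfrac1nH(g_k|X^n)\to\omega_k.
\end{equation}
Since $G_1$ and $G_2$ are independent given $X^n$,
\begin{align*}
ns\ge H(g_1,g_2)&=I(X^n;g_1,g_2)+H(g_1|X^n)+H(g_2|X^n),\\
I(X^n;G_1,G_2)&\le I(X^n;G_1)+I(X^n;G_2).
\end{align*}
Hence
\begin{equation}
\omega_1+\omega_2\le s-L,\qquad h_1+h_2\le L. \label{hw}
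\end{equation}

Apply Lemma \ref{single} to $(X^n,Y_k^n,G_k)$ with $V=W_k$. The right side of (\ref{s4}) is $0$, and the left side of (\ref{s3}) is $H(G_k|X^n)$. Now erase $Z$ independently with probability $\lambda\in[0,1]$. This preserves $\Delta=0$ and $B_1$, multiplies $I(Y;Z|U)-I(X;Z|U)$ by $1-\lambda$, and raises $H(X|U,Z)$ by at most $\lambda L$. Letting $n\to\infty$, we find for $a,b\ge0$ that
\begin{equation}
C_{W_k}(a,b)=L\quad\text{if}\quad b\ge h_k+\lambda L\ \text{ and }\ a+b\ge L+(1-\lambda)\omega_k. \label{erase}
\end{equation}
Suppose that $s>L$. For small $\lambda>0$,
\begin{equation}
s'=\max\{L+2\lambda L,\ L+(1-\lambda)(s-L)\}<s.
\end{equation}
By (\ref{hw}) there are rates $R_1'\ge h_2+\lambda L$ and $R_2'\ge h_1+\lambda L$ with sum $s'$. By (\ref{erase}), $\sC_W(R_1',R_2')=L$, contradicting the choice of $s$.

Thus $s=L$ and $\omega_1=\omega_2=0$. Taking $\lambda=0$ in (\ref{erase}) gives $C_{W_k}(L-h_k,h_k)=L$. For a corresponding $Q$ in (\ref{top}), both $I(U,Z;X|Y)$ and $I(U,Z;Y|X)$ vanish. So on the pairs with $W_k(y|x)>0$, the probability $Q(u,z|x,y)$ depends only on $x$ and also only on $y$. It therefore depends only on $t_k(x)$; this is the double Markov argument of \cite{CK11}. Consequently $h_k\ge H(X|U,Z)\ge H(X|T_k)$ for uniform $X$.

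The distribution of $X_J$ tends to the uniform one, and $H(X^n|T_k^n)\le nH(X_J|t_k(X_J))$. Hence
\begin{equation}
I(X^n;G_k|T_k^n)=H(X^n|T_k^n)-H(X^n|G_k)=o(n).
\end{equation}
Using conditional independence once more,
\begin{align}
H(X^n|T_1^n,T_2^n)&=I(X^n;G_1,G_2|T_1^n,T_2^n)+o(n)\nonumber\\
&\le\sum_{k=1}^2\big[H(G_k|T_k^n)-H(G_k|X^n)\big]+o(n)=o(n).
\end{align}
So $H(T_1^n,T_2^n)\ge nL-o(n)$. The map $(t_1,t_2)$ must then take $|\cX|$ values, which is (\ref{comp}).\done

\section{Remarks}\label{remarks}
\begin{enumerate}
\item Let $K=2$ and $Y_2=X$. For the second relay, take $U=X$ uniform and $Z$ constant. This gives $\Delta=0$ and $B=\min\{\ln|\cX|,R_1+R_2\}$. By (\ref{crude}), the term of the first relay then determines both formulas:
\begin{equation}
\sC_W(\bR)=C_{W_1}(R_1,R_2),\qquad \sE_W(R,\bR)=E_{W_1}(R,R_1,R_2).
\end{equation}
Thus $C_{W_1}(R_1,R_2)$ is the capacity found in \cite{KU}. Theorem \ref{main} adds that it is the capacity at every fixed error probability in $(0,1)$, with $\ln M$ at most $O(\sqrt n)$ above $n$ times the capacity, and it gives the exact exponent. For binary $X$ and $Y$, (\ref{card1}) reduces the auxiliary alphabets from the sizes $6$ and $15$ given in \cite{KU} to $4$ and $2$.

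After inputs with identical output distributions are merged, the deterministic diamond channels of \cite{TU} are complementary. So are the physically degraded ones of \cite{TU} whose stronger relay is deterministic. Every broadcast channel in the trees of \cite{LC} is complementary, so Theorem \ref{tree} covers their single-destination networks. Their relays are causal, which by pipelining does not affect the capacity. Our exponent refers to block processing, and we do not treat their multicast problem.

\item The following example has two noisy relays. Let $\cX=\{0,1,2\}$ and $0<p<1/2$. The first relay receives $0$ correctly and confuses $1$ with $2$, in either direction, with probability $p$. The second receives $2$ correctly and confuses $0$ with $1$ in the same way. The two noises may be coupled arbitrarily. Neither relay can ever be sure that $1$ was sent, but the channel is complementary.

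Let $h$ be the binary entropy function, and let $p*q=p(1-q)+q(1-p)$. We claim that the capacity is $\ln3$ if and only if, for some $q\in[0,1/2]$,
\begin{equation}
\min\{R_1,R_2\}\ge\tfrac23h(p*q),\qquad R_1+R_2\ge\ln3+\tfrac23[h(p*q)-h(q)]. \label{ex}
\end{equation}
By symmetry, the capacity is $C_{W_1}(a,b)$ with $a=\max\{R_1,R_2\}$ and $b=\min\{R_1,R_2\}$. Under (\ref{top}), the variable $S=(U,Z,T_1)$ satisfies $I(X;S|Y)=0$, $H(X|S)\le b$ and $I(Y;Z|U,X)=H(X|S)-H(Y|S)$. Define $q$ by $H(Y|S)=\frac23h(q)$. Given $X\ne0$, the input is obtained from the binary variable $Y$ by a flip of probability $p$ that is independent of $(Y,S)$. Mrs.\ Gerber's lemma \cite{WZ} states that such a flip raises a conditional entropy $h(q)$ to at least $h(p*q)$. So $H(X|S)\ge\frac23h(p*q)$, which gives (\ref{ex}). Equality holds when $U$ is constant and $Z$ is obtained from $Y$ by exchanging $1$ and $2$ with probability $q$.

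The cut-set bound equals $\ln3$ as soon as $\min\{R_1,R_2\}\ge\frac23h(p)$ and $R_1+R_2\ge\ln3$. Relays that use only $T_1$ and $T_2$ need $\min\{R_1,R_2\}\ge\frac23\ln2$. When the smaller link rate lies strictly between these two thresholds, the rate $\ln3$ requires a noisy observation, and the least sum of the link rates is strictly larger than the cut-set bound suggests.

For an example with more relays, let $\cX$ be a plane over a finite field. Give the relays pairwise linearly independent linear forms of $X$, each together with an arbitrary noisy observation of $X$.

\item The combination of decoding and compression at a relay is due to Cover and El Gamal \cite{CEG}, and it was shown to be optimal for a diamond channel in \cite{KU}. For $\Delta=0$, the three-term form $\min\{B_1,B_2,B_3\}$ and the random binning at the relays appear in \cite{LC}, together with the counterparts of (\ref{s1})--(\ref{s3}) under the true channel. The rate (\ref{det}) is the known rate for deterministic networks \cite{ADT,TU}. The step that admits several noisy relays is Lemma \ref{choice}. It shows that in a complementary channel at most one relay needs to use the noisy part of its observation, both for the capacity and for the exponent. This is also why the correlation of the noises plays no role.

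\item The strong converses of \cite{FT,KK} for the cut-set bound do not reach the capacity here, since that bound need not be tight. The form of $E_V$ follows Dueck and K\"orner \cite{DK}. The change of measure comes from Gu and Effros \cite{GE} and Tyagi and Watanabe \cite{TyW}, and the use of a penalty in place of a Markov constraint comes from Oohama \cite{Oohama}.

The closest exact exponent is that of Takeuchi and Watanabe \cite{TaW} for source coding with a helper, where such a penalty is part of the answer. For a uniform source, their problem is the Kang--Ulukus channel with all of $\cX^n$ as the codebook. In our problem the codebook is also optimized, which brings in the variable $U$. Inequality (\ref{s4}) shows that the choice of $U$ in \cite{KU} accounts for both the change of channel and the Markov penalty.

\item The general diamond channel is not settled here. Upper bounds for two conditionally independent relays are given in \cite{WOPS,GLL}, and capacity results for Gaussian relays with perfectly correlated noise are given in \cite{GDY}. Theorem \ref{nec} concerns equality at all link rates with conditionally independent outputs. It does not exclude that $\sC_W$ is the capacity of other channels at particular rates, or of other channels with correlated noise.
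\end{enumerate}

\end{document}
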